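# Analysis of the information loss of local max-pooling layers in convolutional neural network image classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convolutional neural networks with local max-pooling are studied, and it is determined when pooling must lose information about the image. For a convolutional layer with $M\times M$ filters followed by max-pooling over disjoint $s\times s$ neighborhoods, there are exactly three regimes. If $M<s$, two fixed images are confused by all choices of weights. If $s\le M\le 2s-2$, the image can be preserved to any accuracy, but no finite number of channels preserves it exactly. If $M\ge 2s-1$, one finite set of filters preserves zero-padded images of every size exactly. This yields sharp conditions under which max-pooling networks reproduce subsampling networks and give universally consistent classifiers. For $M\ge 3s-2$ the optimal distortion is shown to grow linearly with the side length of the image.

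## 1 Introduction

### 1.1 Pooling in convolutional networks

Walter (2021) analyzes image classifiers based on three classes of convolutional neural networks. The class $\mathcal F_1$ uses local max-pooling layers, $\mathcal F_2$ uses subsampling layers, and $\mathcal F_3$ uses a single subsampling layer. A key step (his Lemma 5) is that $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$ for suitably enlarged parameters. In particular, subsampling can imitate max-pooling. We ask whether max-pooling can imitate subsampling.

Subsampling need not lose anything, because the preceding layer can copy each $s\times s$ neighborhood into $s^2$ channels. Max-pooling does not report where a maximum was attained, and weight sharing prevents the preceding layer from marking the positions. For this reason it is usually treated as non-invertible, and reconstruction methods store the positions separately (Zeiler and Fergus (2014)). The question is whether the pooled values alone can determine the image.

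### 1.2 Main results in this article

We show that the answer is governed by two thresholds for the filter size, $M=s$ and $M=2s-1$. For the usual $2\times2$ pooling they have the following meaning:

- With $1\times1$ filters, information is always lost.
- With $2\times2$ filters, max-pooling networks approximate every continuous function. However, there is a pixel whose grey value none of them computes exactly.
- With $3\times3$ filters, max-pooling networks compute exactly the same functions of zero-padded images as subsampling networks.

We also determine the cost of exact recovery. Subsampling can be an isometry. For max-pooling with $M\ge3s-2$, the best possible distortion on $d_1\times d_2$ images is of order $d_1+d_2$.

The proofs of the two thresholds rest on one observation. The $s\times s$ image windows attached to the positions of a pooling neighborhood are the rows of a *symmetric* matrix. Max-pooling forgets the order of the rows but not the order of the columns.

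### 1.3 Discussion of related results

The closest earlier work is Bruna, Szlam and LeCun (2014). They derive lower Lipschitz bounds for pooling over general frames. They also show that max-pooling of absolute values of independent Gaussian measurements of a vector in $\mathbb R^D$ is injective up to sign with $4D$ pools. In a convolutional layer the measurements in a pool are translates of one small filter, so that result does not apply. Indeed, for $M\le2s-2$ no amount of redundancy gives injectivity.

Cahill et al. (2025) take maxima over whole group orbits and recover the orbit of the input. Gilbert et al. (2017) obtain approximate reconstruction for random filters under a sparsity model. Puthawala et al. (2022) study the injectivity of ReLU layers, including convolutional ones.

Universal approximation with subsampling is proved by Zhou (2020) and, at logarithmic depth, by Wang and Wu (2023). The latter treat one-dimensional signals, store the input exactly in the channels, and remark that their results hold for max-pooling too. For images and $M=s=2$, we find that universality does hold although exact storage is impossible. Cohen and Shashua (2016) prove universality of max-pooling networks with $1\times1$ filters whose weights depend on the position, and note that it fails under weight sharing. Replacing max-pooling by other layers is also studied by Springenberg et al. (2015) and Matoba, Dimitriadis and Fleuret (2023).

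To our knowledge, neither the two thresholds nor the order of the distortion has been identified before.

### 1.4 Notation

Positions are counted from zero. We set $Q_M=\{0,\dots,M-1\}^2$ and
$$I_m=\{m,\dots,d_1-1-m\}\times\{m,\dots,d_2-1-m\},\qquad I=I_0 .$$
Arrays on $I$ are extended by zero to $\mathbb Z^2$. By $\mathcal X_m$ we denote the set of images $x\in[0,1]^I$ which vanish outside $I_m$. These are arbitrary images padded with a frame of zeros of width $m$.

The norm $\|\cdot\|$ is the largest absolute entry. The $e_u$ are unit vectors, and $1_E=\sum_{u\in E}e_u$. For a vector $a$, we write $\max a$ for its largest entry and $\max_U a$ for its largest entry with index in $U$. A function is *piecewise linear* if it is continuous and is affine on each of finitely many polyhedra covering its domain. Throughout, $s\ge2$ and $\ell(u)=su_1+u_2$. Note that $\ell$ is injective on $Q_s$.

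### 1.5 Outline

Section 2 describes the networks, Section 3 states the results, and Section 4 summarizes them. The Supplement contains all proofs.

## 2 Convolutional neural networks with local pooling

### 2.1 Max-pooling and subsampling stages

We use the layers of Walter (2021). For a filter $w\in\mathbb R^{Q_M}$ and $x\in\mathbb R^I$ let
$$(w\star x)(u)=\sum_{t\in Q_M}w(t)\,x(u+t).$$
We call $(x(u+t))_{t\in Q_M}$ the *window* at $u$. The nonempty sets $C_v=(sv+Q_s)\cap I$, $v\in\mathbb Z^2$, are the *cells*. A cell is *complete* if it has $s^2$ elements.

A *max-pooling stage* with $k$ channels is a convolutional layer followed by a local max-pooling layer:
$$\Phi(x)(v,c)=\max_{u\in C_v}\sigma\big((w_c\star x)(u)+b_c\big)\qquad(c=1,\dots,k),$$
where $\sigma(a)=\max\{a,0\}$. A *subsampling stage* takes the value at $u=sv$ instead of the maximum. If the input has several channels, each has its own filter and the responses are added.

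### 2.2 Two classes of networks

Fix $L\ge2$. Our networks consist of $L-1$ stages with filter size $M$ and pooling size $s$, followed by a last block of convolutional layers with filter size
$$M_L\ge\max\{d_1,d_2\}/s^{L-1}.$$
The output is a linear combination of the channels at position $(0,0)$. The last block sees the whole remaining feature map, so it can act as a fully connected ReLU network.

Let $\mathcal G_1$ be the set of functions computed with max-pooling stages, and let $\mathcal G_2$ be the set computed with subsampling stages. In both cases the numbers of channels and the depth of the last block are arbitrary.

### 2.3 Image classifiers

Let $\mathcal F_{1,k}\subset\mathcal G_1$ consist of the networks with $k$ channels per layer and one layer in the last block. This is Walter's class $\mathcal F_1$ with $z=1$ layer per block and output bounds $(1,1)$.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^I\times\{0,1\}$. Let $\eta_n$ minimize $\sum_i|Y_i-f(X_i)|^2$ over $\mathcal F_{1,k_n}$, where as usual we assume that a minimizer exists. Set $f_n=1_{\{\eta_n\ge1/2\}}$. The classifier is *universally consistent* if $\mathbf P\{f_n(X)\ne Y\}$ converges to the Bayes risk for every distribution of $(X,Y)$.

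## 3 Main results

In this section $m\ge0$ and $\min\{d_1,d_2\}\ge2m+7s$. The first theorem concerns a single stage.

**Theorem 1.**

**a)** *If $M<s$, there are two different binary images in $\mathcal X_m$ which have the same output under every max-pooling stage.*

**b)** *Let $s\le M\le2s-2$. For each $\varepsilon>0$ there is a max-pooling stage $\Phi$ such that $\Phi(x)=\Phi(x')$ implies $\|x-x'\|<\varepsilon$ on $\mathcal X_m$. However, there is a pixel $p$ such that every max-pooling stage confuses two images of $\mathcal X_m$ which differ exactly at $p$.*

**c)** *If $M\ge2s-1$ and $m\ge s-1$, there is a max-pooling stage which is injective on $\mathcal X_m$. Its weights and its number of channels do not depend on $d_1$ and $d_2$.*

The second theorem answers the question of Subsection 1.1.

**Theorem 2.** *Regard $\mathcal G_1$ and $\mathcal G_2$ as sets of functions on $\mathcal X_m$.*

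**a)** *If $M<s$, then $\mathcal G_1$ is not dense in $C(\mathcal X_m)$.*

**b)** *If $M\ge s$, then $\bigcup_k\mathcal F_{1,k}$ is dense in $C(\mathcal X_m)$, and $\mathcal G_2$ is the set of all piecewise linear functions. If moreover $M\le2s-2$, then $\mathcal G_1\subsetneq\mathcal G_2$.*

**c)** *If $M\ge2s-1$ and $m\ge Ms^{L-1}$, then $\mathcal G_1=\mathcal G_2$.*

**Corollary 1.** *Assume $k_n\to\infty$ and $k_n^2(\log n)^4/n\to0$. Then $f_n$ is universally consistent if and only if $M\ge s$.*

The *distortion* of a stage $\Phi$ is the infimum of $\beta/\alpha$ over all $\alpha,\beta>0$ such that
$$\alpha\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\beta\|x-x'\|\qquad(x,x'\in\mathcal X_m).$$

**Theorem 3.** *Let $m\ge s-1$. There are constants $c_1,c_2>0$, depending only on $M$, $s$ and $m$, with the following properties.*

**a)** *If $M\ge3s-2$, there is a max-pooling stage with at most $9s^6$ channels and weights independent of $d_1,d_2$ whose distortion is at most $c_1(d_1+d_2)$.*

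**b)** *Every max-pooling stage, with any number of channels, has distortion at least $c_2(d_1+d_2)$.*

**Remark 1.** A block of $z$ layers can apply arbitrary filters of size $R=z(M-1)+1$, by letting its first $z-1$ layers copy shifts of the input. The positive statements therefore hold for such blocks with $R$ in place of $M$. The negative statement in Theorem 1 b) is proved for $z=1$ only. For $s=2$ this is no restriction, since $R=2$ forces $z=1$.

**Remark 2.** The obstruction in Theorem 1 b) needs arbitrarily fine grey scales. For a fixed finite set of grey values, only finitely many pairs of matrices occur in the proof of Lemma 1 below. Hence for $M\ge s$ one stage is injective on such images of all sizes, without a frame.

**Remark 3.** Theorem 1 c) fails without a frame when $d_1,d_2>M$. Given a stage, take $x(i,j)=\frac12+\delta(-\gamma)^i\Lambda^j$ with generic $\gamma>0$, generic $\Lambda>1$ and small $\delta>0$. The response of each nonzero filter at $(0,0)$ lies strictly between its responses at $(1,0)$ and $(0,1)$. Small changes of the corner pixel are then invisible.

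**Remark 4.** The number of channels in Theorem 1 c) comes from a compactness argument and is not explicit. For $2s-1\le M<3s-2$ we do not determine the order of the distortion. The sizes of the networks in Theorem 2 may depend on the image size. None of the results says that training produces an injective stage.

## 4 Summary

Local max-pooling followed by further layers can imitate subsampling approximately as soon as $M\ge s$. Among these filter sizes, it can do so exactly if and only if $M\ge2s-1$. Thus, once the filters are as large as the pooling neighborhoods, the architecture does not force any two images to be treated alike. Any invariance to local displacements has to come from the weights. What still separates max-pooling from subsampling is a distortion which grows at least linearly with the side length of the image.

## References

Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

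Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 345–356.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Bruna, J., Szlam, A. and LeCun, Y. (2014). Signal recovery from pooling representations. *ICML*. arXiv:1311.4025.

Cahill, J., Iverson, J. W., Mixon, D. G. and Packer, D. (2025). Group-invariant max filtering. *Found. Comput. Math.* 25.

Cohen, N. and Shashua, A. (2016). Convolutional rectifier networks as generalized tensor decompositions. *ICML*.

Gilbert, A. C., Zhang, Y., Lee, K., Zhang, Y. and Lee, H. (2017). Towards understanding the invertibility of convolutional neural networks. arXiv:1705.08664.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

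Leshno, M., Lin, V. Y., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Matoba, K., Dimitriadis, N. and Fleuret, F. (2023). Benefits of max pooling in neural networks: theoretical and experimental evidence. *Trans. Mach. Learn. Res.*

Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I. and de Hoop, M. (2022). Globally injective ReLU networks. *J. Mach. Learn. Res.* 23.

Springenberg, J. T., Dosovitskiy, A., Brox, T. and Riedmiller, M. (2015). Striving for simplicity: the all convolutional net. *ICLR Workshop*.

Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233.

Wang, Z. and Wu, L. (2023). Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.

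Zeiler, M. D. and Fergus, R. (2014). Visualizing and understanding convolutional networks. *ECCV*.

Zhou, D.-X. (2020). Theory of deep convolutional neural networks: downsampling. *Neural Networks* 124, 319–327.

# Supplementary material

Section A derives the main results from two separation lemmas, which are proved in Sections B and C. Section D states the results taken from the literature.

Write
$$\pi_w(x)(v)=\max_{u\in C_v}(w\star x)(u).$$
Since $\sigma$ is nondecreasing, a channel of a max-pooling stage equals $\sigma(\pi_w(x)+b)$. In our constructions we always take $b$ so large that $\sigma$ acts as the identity on the bounded set of inputs at hand. Smaller filters are extended by zeros.

## A Proofs of the main results

### Proof of Theorem 1

**a)** Take a complete cell $C_v\subset I_m$. Let $x$ and $x'$ be the indicators of the pixels $sv+(M-1,M-1)$ and $sv+(M,M)$. All windows containing either pixel have their positions in $C_v$. For both images, the windows at the positions of $C_v$ are the $M^2$ unit vectors and the zero window. All other windows vanish. Hence all pooled values agree.

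**b)** For $M\ge s$ we have the following fact.

(∗) *If $\mathcal K$ is a compact set of pairs of distinct arrays, with any number of channels, then some max-pooling stage separates every pair in $\mathcal K$.*

Indeed, by Lemma 1 each pair is separated by one filter applied to one input channel. The same filter separates all nearby pairs, so finitely many filters suffice. The first assertion is (∗) applied to the pairs with $\|x-x'\|\ge\varepsilon$.

For the second assertion, choose $p$ with $p_2\equiv s-2\pmod s$ such that the square $S=p+\{-3s,\dots,3s\}^2$ lies in $I_m$. Every cell with a window containing $p$ is complete, and all its windows lie in $S$. Given a stage, let $x$ vanish outside $S$ and set
$$x(i,j)=\tfrac12+\delta\,(-\gamma)^{i}\Lambda^{|j-p_2|}\qquad((i,j)\in S).$$
We choose first $\gamma>0$, then a large $\Lambda$, and finally $\delta>0$ so small that these values lie in $(0,1)$.

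Let $w$ be a nonzero filter of the stage. Let $a\le a'\le2s-3$ be the indices of its first and last nonzero columns, and put $\tilde w(t)=\sum_iw(i,t)(-\gamma)^i$. Fix $\gamma$ so that $\tilde w(a)\tilde w(a')\ne0$ for each of the finitely many nonzero filters. In the cells under consideration,
$$(w\star x)(i,j)=\text{const}+\delta(-\gamma)^ig(j),\qquad g(j)=\sum_{t=a}^{a'}\tilde w(t)\Lambda^{|j+t-p_2|}.$$

Shift the column index by a multiple of $s$ so that $p_2=s-2$. If the response at $(i,j)$ involves $x(p)$, then $j+a\le p_2\le j+a'$. It follows that $-s+1\le j\le s-2$ and that $g(j)=O(\Lambda^{a'-a})$ as $\Lambda\to\infty$. The cell of $(i,j)$ contains the column $s-1$ or the column $-s$, and
$$g(s-1)\sim\tilde w(a')\Lambda^{a'+1},\qquad g(-s)\sim\tilde w(a)\Lambda^{2s-2-a}.$$
Both exponents exceed $a'-a$. Moreover, $(-\gamma)^i$ takes both signs on the rows of the cell.

For large $\Lambda$, every response involving $x(p)$ is therefore strictly smaller than the maximum in its cell. A small change of $x(p)$ leaves the output unchanged.

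**c)** Use the filters of Lemma 3. □

### Proof of Theorem 2

**a)** This follows from Theorem 1 a).

**b)** A subsampling stage which applies the filters $e_t$, $t\in Q_s$, to each channel retains every input value. By (D1), $\mathcal G_2$ is the set of all piecewise linear functions, and so it contains $\mathcal G_1$. For $M\le2s-2$, Theorem 1 b) shows that $x\mapsto x(p)$ is not in $\mathcal G_1$.

It remains to prove density. Let $f$ be continuous and $\delta>0$. Choose $\varepsilon>0$ such that $\|x-x'\|<\varepsilon$ implies $|f(x)-f(x')|\le\delta$. Apply (∗) to the pairs with $\|x-x'\|\ge\varepsilon$, then to their images under the first stage, and so on. This gives a composition $\Psi$ of $L-1$ stages which separates all these pairs. By compactness, $\|\Psi(x)-\Psi(x')\|\ge\gamma$ on them for some $\gamma>0$. The continuous function
$$g(\xi)=\min_{x'\in\mathcal X_m}\Big(f(x')+\frac{2\sup|f|}{\gamma}\,\|\xi-\Psi(x')\|\Big)$$
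satisfies $f-\delta\le g\circ\Psi\le f$. By (D2), the last layer can approximate $g$ uniformly on $\Psi(\mathcal X_m)$.

**c)** In each stage apply the filters of Lemma 3 to every input channel. Put $m_r=M(s^{L-r}-1)$. For $r\le L-1$ we have $m_r\ge s-1$ and $m_r\ge sm_{r+1}+M-1$.

The output of a stage at $v$ depends only on its input on $sv+Q_{M+s-1}$. Thus, if two inputs of stage $r$ agree on a frame of width $m_r$, their outputs agree on a frame of width $m_{r+1}$. Since $m\ge m_1$, Lemma 3 applies in every stage. Hence the composition $\Psi$ is injective on $\mathcal X_m$.

Let $f$ be piecewise linear. Then $\Psi(\mathcal X_m)$ is a finite union of polytopes on each of which $f\circ\Psi^{-1}$ is affine. Triangulate a cube containing these polytopes in its interior so that each of them is a union of simplices. Assign the values of $f\circ\Psi^{-1}$ to the vertices in $\Psi(\mathcal X_m)$ and zero to the other vertices. Linear interpolation, extended by zero, gives a piecewise linear $g$ with $f=g\circ\Psi$. By (D1), the last block can compute $g$. □

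### Proof of Corollary 1

If $M<s$, let $X$ be uniform on the two images of Theorem 1 a), and let $Y$ indicate which of them occurs. The Bayes risk is $0$, while $f_n$ has risk $1/2$.

Let $M\ge s$. Maxima can be written with ReLU units. For fixed image size, $\mathcal F_{1,k}$ is therefore contained in a class of feedforward networks with a fixed graph, bounded depth and $O(k^2)$ weights. By (D3) and (D4), the squared excess risk is at most
$$c\,\frac{k_n^2(\log n)^4}{n}+8\inf_{f\in\mathcal F_{1,k_n}}\int|f-\eta|^2\,d\mathbf P_X$$
for large $n$, where $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. The classes increase with $k$, and continuous functions are dense in $L_2(\mathbf P_X)$. By Theorem 2 b) with $m=0$, the infimum tends to zero. □

### Proof of Theorem 3

**a)** Let $D=(3s-2)^2$. We use two families of filters:

- $s^4(D-1)+1$ vectors in $\mathbb R^{Q_{3s-2}}$, any $D$ of which are linearly independent;
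- all differences $e_t-e_{t'}$ with $t,t'\in Q_{2s-1}$.

There are at most $9s^6$ filters, and the upper Lipschitz constant of the stage is bounded in terms of $s$. There is $c_0>0$ such that $\|\xi\|\le c_0\max_w|w^\top\xi|$ whenever $w$ runs through $D$ members of the first family.

Let $x,x'\in\mathcal X_m$, $y=x-x'$ and $\varepsilon=\|\Phi(x)-\Phi(x')\|$. We claim that
$$|y(p)|\le\max_{q:\,\ell(q)>\ell(p)}|y(q)|+(2c_0+1)\varepsilon\qquad(p\in I_m).\tag{1}$$
The array $y$ vanishes outside $I_m$, and $\ell$ takes at most $s(d_1+d_2)$ values on $I_m$. So (1) gives $\|y\|\le s(d_1+d_2)(2c_0+1)\varepsilon$, which proves a).

To show (1), choose $v$ with $p-sv\in(s-1,s-1)+Q_s$. The cell $C_v$ is complete. We use a pigeonhole argument familiar from phase retrieval (Balan, Casazza and Edidin (2006)). For each filter of the first family, pick maximizing positions $sv+u$ for $x$ and $sv+u'$ for $x'$. There are $s^4$ pairs $(u,u')$, so $D$ filters share one pair. The two corresponding windows of size $3s-2$ then differ by at most $c_0\varepsilon$.

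Exchanging $x$ and $x'$ if necessary, assume that $h=u'-u$ satisfies $\ell(h)\ge0$. Since $p+Q_s\subset sv+u+Q_{3s-2}$, we get
$$|x(q)-x'(q+h)|\le c_0\varepsilon\qquad(q\in p+Q_s).\tag{2}$$
If $h=0$, this gives (1). Otherwise $\ell(h)>0$.

In that case let $C_{v'}$ be the cell containing the coordinatewise minimum of $p$ and $p+h$. It is complete because $m\ge s-1$. The points $t=p+h-sv'$ and $t'=p-sv'$ lie in $Q_{2s-1}$. The filters $\pm(e_t-e_{t'})$ show that $\max_{q\in p+Q_s}|x(q+h)-x(q)|$ changes by at most $\varepsilon$ when $x$ is replaced by $x'$. Using (2) twice, we obtain
$$\begin{aligned}|y(p)|&\le|x'(p+h)-x'(p)|+c_0\varepsilon\\&\le\max_{q\in p+Q_s}|x(q+h)-x(q)|+(c_0+1)\varepsilon\\&\le\max_{q\in p+Q_s}|y(q+h)|+(2c_0+1)\varepsilon .\end{aligned}$$
This implies (1).

**b)** By symmetry assume $d_2\ge d_1$. Since the distortion is at least one, we may assume that $d_2$ is large. Put $B=M+s$ and
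$$A(j)=\max\big\{0,\ \min\{j-m-B,\ d_2-1-m-B-j\}\big\}/d_2 .$$
Fix a row of $I_m$. On this row let $x$ equal $A(j)$ at the columns $j\equiv0\pmod s$, and let $x'$ equal $A(j)$ at the columns $j\equiv1\pmod s$. All other pixels are zero. Then $\|x-x'\|\ge1/4$.

The output at a cell depends on an interval of fewer than $B$ columns. If $A$ vanishes on this interval, the two outputs agree. Otherwise the interval avoids the frame, and we replace $A$ on it by its minimum there. This changes both images by at most $B/d_2$ and keeps them in $\mathcal X_m$.

For the modified images, each row of the cell has the same windows up to a cyclic permutation, so their outputs at this cell agree. Consequently $\|\Phi(x)-\Phi(x')\|\le2\beta B/d_2$, and $\beta/\alpha\ge d_2/(8B)$. □

## B Separation of images by filters of size $s$

**Lemma 1.** *If $x,x'\in\mathbb R^I$ are different, then $\pi_w(x)\ne\pi_w(x')$ for some $w\in\mathbb R^{Q_s}$.*

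The proof uses a fact about polytopes. Two finite families $(a_u)_{u\in U}$ and $(a'_u)_{u\in U}$ *have the same affine dependencies* if, for all $\mu$ with $\sum\mu_u=0$, we have $\sum\mu_ua_u=0$ exactly when $\sum\mu_ua'_u=0$.

**Lemma 2.** *Suppose that two such families have the same affine dependencies and the same convex hull. Then there are a nonempty $E\subset U$ and a probability vector $\rho$ with positive entries such that*
$$\sum_{u\in E}a_u=\sum_{u\in E}a'_u\qquad\text{and}\qquad\sum_{u\in U}\rho_ua_u=\sum_{u\in U}\rho_ua'_u .$$

**Proof.** The rule $T(\sum\mu_ua_u)=\sum\mu_ua'_u$ for $\sum\mu_u=1$ defines an injective affine map. It maps the common convex hull onto itself, so it permutes the vertices. Let $E$ contain one index $u$ for each vertex $a_u$. Then $(a'_u)_{u\in E}$ also lists each vertex once, which gives the first identity.

The mean of the vertices is fixed by $T$. It lies in the relative interior of the hull, so it is a convex combination of all the $a_u$ with positive weights. Applying $T$ gives the second identity. □

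**Proof of Lemma 1.** Let $y=x-x'$. Choose $p$ maximal in the coordinatewise order among the pixels with $y(p)\ne0$. Let $C_v=sv+U$ be the cell containing $p$. The matrices
$$H=\big(x(sv+u+t)\big)_{u,t\in U},\qquad H'=\big(x'(sv+u+t)\big)_{u,t\in U}$$
are symmetric. For $w$ supported on $U$ we have $\pi_w(x)(v)=\max Hw$, and likewise for $x'$.

Suppose that $\max Hw=\max H'w$ for all $w$. Then the rows of $H$ and $H'$ have the same convex hull. Using $\pm w$, we also see that $Hw=0$ exactly when $H'w=0$. By symmetry, the rows have the same affine dependencies. Lemma 2 yields a positive $\rho$ with $\rho^\top(H-H')=0$. The entry $t=p-sv$ of this identity reads
$$0=\sum_{u\in U}\rho_u\,y(p+u)=\rho_{(0,0)}\,y(p),$$
a contradiction. □

## C Separation of images by finitely many filters of size $2s-1$

**Lemma 3.** *There is a finite set of filters in $\mathbb R^{Q_{2s-1}}$, depending only on $s$, with the following property. If $x,x'\in\mathbb R^I$ are different and agree outside $I_{s-1}$, then $\pi_w(x)\ne\pi_w(x')$ for some filter $w$ in this set.*

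The argument of Section B does not suffice here, because finitely many directions do not determine a convex hull. The difficulty comes from entries of very different orders of magnitude. We first treat the limiting case, in which the orders of magnitude are compared lexicographically.

**Lemma 4.** *Let $G_1,\dots,G_J,Z,Z'$ be symmetric $N\times N$ matrices, where $J\ge0$. For $w\in\mathbb R^N$ let $F(w)$ be the set of indices $u$ at which $((G_1w)_u,\dots,(G_Jw)_u)$ is lexicographically largest. Assume that*
$$\max_{F(w)}Zw=\max_{F(w)}Z'w\qquad(w\in\mathbb Q^N).\tag{3}$$
*Then $Z1_E=Z'1_E$ for some nonempty set $E$.*

**Proof.** Call two indices equivalent if the corresponding rows agree in every $G_i$. List the vectors $e_u-e_{u'}$ with inequivalent $u,u'$ as $\kappa_1,\dots,\kappa_r$, in such a way that
$$i(j)=\min\{i:G_i\kappa_j\ne0\}$$
is nondecreasing in $j$. Put $\theta_j=G_{i(j)}\kappa_j$. By symmetry, $(G_iw)_u-(G_iw)_{u'}=(G_i(e_u-e_{u'}))^\top w$. Hence, if all numbers $\theta_j^\top w$ are nonzero, then $F(w)$ is a single equivalence class, and this class is determined by their signs.

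*In the first step* we find, for each $j\le r$, a rational vector $\xi_j$ such that $\theta_j,\dots,\theta_r$ are constant on $V_j=F(\xi_j)$ and $\theta_j$ is nonzero there.

Take $\xi_j=\sum_{h\ge j}\alpha_h\kappa_h$. Then $G_i\xi_j=0$ for $i<i(j)$. Choose a sign so that $\pm\theta_j$ has a positive entry, and take $\alpha$ close to $\pm(1,0,\dots,0)$. Then $G_{i(j)}\xi_j$ is close to $\pm\theta_j$, so $\theta_j$ has no zero on $V_j$.

Now consider the finitely many linear forms
$$\alpha\mapsto\sum_{h\ge j}\alpha_h\big((G_i\kappa_h)_u-(G_i\kappa_h)_{u'}\big).$$
We can choose $\alpha$ rational and outside the kernels of all those which are not identically zero. For $u,u'\in V_j$ the forms vanish at $\alpha$, and therefore vanish identically. Thus $G_i\kappa_h$ is constant on $V_j$ for all $i$ and all $h\ge j$.

*In the second step* we select an equivalence class. For $j\le r$ let $A_j$ be the affine space of vectors supported on $V_j$ with sum one, and let $A_{r+1}=\mathbb R^N$. For arbitrary $w_j\in A_j$ put
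$$w^\delta=\sum_{j=1}^{r+1}\delta^jw_j .$$
For $j\le h\le r$, the number $\theta_h^\top w_j$ does not depend on the choice of $w_j$, and it is nonzero for $j=h$. So for small $\delta>0$ each $\theta_h^\top w^\delta$ is nonzero, with a sign independent of all choices.

Hence there is one class $U$ such that, for any choice of the $w_j$ and all sufficiently small $\delta>0$, we have $F=U$ on a neighborhood of $w^\delta$. By (3) and continuity, $\max_UZw^\delta=\max_UZ'w^\delta$. Comparing powers of $\delta$ gives
$$\operatorname*{lexmax}_{u\in U}\big((Zw_j)_u\big)_{j\le r+1}=\operatorname*{lexmax}_{u\in U}\big((Z'w_j)_u\big)_{j\le r+1}\qquad(w_j\in A_j).\tag{4}$$

*In the third step* we use vectors $\lambda$ which are supported on $U$ and have sum zero. They satisfy $G_i\lambda=0$ for all $i$. Thus $F(\lambda)$ contains all indices, and $F(\xi_j+\nu\lambda)=V_j$ for all $\nu\in\mathbb N$. Apply (3) for rational $\lambda$, let $\nu\to\infty$, and extend to real $\lambda$ by continuity. We obtain
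$$\max Z\lambda=\max Z'\lambda,\qquad\max_{V_j}Z\lambda=\max_{V_j}Z'\lambda\quad(j\le r).\tag{5}$$

*In the fourth step* we choose $w_1,\dots,w_r$ successively. We require that $((Zw_1)_u,\dots,(Zw_j)_u)$ and its counterpart for $Z'$ have the same set $U_j\subset U$ of lexicographic maximizers. Start with $U_0=U$.

Given $w_1,\dots,w_{j-1}$, equation (4) shows that
$$\max_{U_{j-1}}Zw=\max_{U_{j-1}}Z'w\qquad(w\in A_j).\tag{6}$$
Let $\mu$ be supported on $V_j$ with sum zero. Apply (6) to $w\pm\nu\mu$ and let $\nu\to\infty$. It follows that $Z\mu$ is constant on $U_{j-1}$ exactly when $Z'\mu$ is.

Fix $u_0\in U_{j-1}$, and for $t\in V_j$ define
$$a_t=(Z_{u,t}-Z_{u_0,t})_{u\in U_{j-1}},\qquad a'_t=(Z'_{u,t}-Z'_{u_0,t})_{u\in U_{j-1}} .$$
We have just shown that these two families have the same affine dependencies. Every linear functional maps $a_t$ to $(Z\lambda)_t$ and $a'_t$ to $(Z'\lambda)_t$, for some $\lambda$ as in the third step. By (5), the families also have the same convex hull. Lemma 2 provides a probability vector $w_j\in A_j$ for which $(Z-Z')w_j$ is constant on $U_{j-1}$. This $w_j$ has the required property.

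Finally, (6) holds for $j=r+1$ as well. So the rows of $Z$ and of $Z'$ with indices in $U_r$ have the same convex hull. By the first identity in (5), applied to $\pm\lambda$, they have the same affine dependencies. Lemma 2 and symmetry give $Z1_E=Z'1_E$ for some nonempty $E\subset U_r$. □

Compactness turns Lemma 4 into a statement about finitely many vectors.

**Lemma 5.** *For all $N\in\mathbb N$ and $\varepsilon>0$ there is a finite set $\mathcal W\subset\mathbb R^N$ with the following property. If symmetric $N\times N$ matrices $H,H'$ satisfy $\max Hw=\max H'w$ for all $w\in\mathcal W$, then*
$$\|(H-H')1_E\|\le\varepsilon\,\|H-H'\|$$
*for some nonempty set $E$.*

**Proof.** Suppose not, and enumerate $\mathbb Q^N$. For each $\nu$ there is then a counterexample $H_\nu,H'_\nu$ for the first $\nu$ vectors. After scaling, $\|H_\nu-H'_\nu\|=1$ and $\|(H_\nu-H'_\nu)1_E\|>\varepsilon$ for all nonempty $E$.

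We use the standard expansion of a sequence by orders of magnitude. Along a subsequence,
$$H_\nu=\sum_{i=1}^J\omega_{i,\nu}G_i+Z+o(1),$$
where all matrices are symmetric, $\omega_{i,\nu}\to\infty$ and $\omega_{i+1,\nu}=o(\omega_{i,\nu})$. For a bounded sequence this holds with $J=0$. Otherwise, pass to a subsequence which tends to infinity and whose direction converges to a Euclidean unit matrix $G_1$. Subtract the orthogonal projection $\omega_{1,\nu}G_1$. The remainder is $o(\omega_{1,\nu})$ and lies in a space of smaller dimension, so induction applies.

Since $H_\nu-H'_\nu$ is bounded, along a further subsequence $H'_\nu$ has the same expansion with some $Z'$ in place of $Z$.

Fix $w\in\mathbb Q^N$. For large $\nu$ the maxima of $H_\nu w$ and $H'_\nu w$ are equal and are attained in $F(w)$. On this set $\sum_i\omega_{i,\nu}G_iw$ is constant. Subtracting this constant and passing to the limit gives (3). By Lemma 4, $(H_\nu-H'_\nu)1_E\to(Z-Z')1_E=0$ for some nonempty $E$, a contradiction. □

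**Proof of Lemma 3.** Let $N=s^2$ and $\Lambda=2N$. Take $\mathcal W\subset\mathbb R^{Q_s}$ from Lemma 5 with $\varepsilon=\Lambda^{-N}$. Our filters are the shifts $w(\cdot-\tau)$ with $w\in\mathcal W$ and $\tau\in Q_s$. They are supported in $Q_{2s-1}$.

Suppose that they do not separate $x$ and $x'$, and let $y=x-x'$. Choose $p$ to maximize $|y(p)|\Lambda^{\ell(p)}$. Then $y(p)\ne0$, $p\in I_{s-1}$, and
$$|y(p+h)|\le\Lambda^{-\ell(h)}|y(p)|\qquad(h\in\mathbb Z^2).\tag{7}$$

Write $q=p-(s-1,s-1)=sv+\tau$ with $\tau\in Q_s$. The cell $C_v$ is complete. Define the symmetric matrices
$$H=\big(x(q+u+t)\big)_{u,t\in Q_s},\qquad H'=\big(x'(q+u+t)\big)_{u,t\in Q_s}.$$
At the cell $C_v$, the filter $w(\cdot-\tau)$ has the pooled values $\max Hw$ and $\max H'w$, so Lemma 5 applies. By (7), $\|H-H'\|\le\Lambda^{N-1}|y(p)|$. Therefore some nonempty $E\subset Q_s$ satisfies
$$\Big|\sum_{u\in E}y(q+u+t)\Big|\le\frac{|y(p)|}{\Lambda}\qquad(t\in Q_s).$$

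Let $u^*$ minimize $\ell$ on $E$, and take $t=(s-1,s-1)-u^*$. The sum becomes $\sum_{u\in E}y(p+u-u^*)$. One term is $y(p)$. By (7), each of the at most $N-1$ other terms has absolute value at most $|y(p)|/\Lambda$. Hence
$$|y(p)|\le\frac N\Lambda|y(p)|=\frac{|y(p)|}2,$$
a contradiction. □

## D Auxiliary results

**(D1)** Every piecewise linear function on $\mathbb R^D$ is computed by a feedforward ReLU network. See Theorem 2.1 in Arora et al. (2018).

**(D2)** For compact $K\subset\mathbb R^D$, the linear span of the functions $\xi\mapsto\sigma(w^\top\xi+b)$ is dense in $C(K)$. See Leshno et al. (1993).

**(D3)** The feedforward ReLU networks with a fixed graph, $W$ weights and $T$ layers form a class of pseudodimension $O(WT\log W)$. See Bartlett et al. (2019).

**(D4)** Let $\mathcal F$ have pseudodimension at most $V$, where $V\ge1$. Let $f_n$ be the plug-in classifier of the least squares estimate over $\mathcal F$, and let $f^*$ be the Bayes classifier. Then, for an absolute constant $c$ and all large $n$,
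$$\big(\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}\big)^2\le c\,\frac{V(\log n)^3}{n}+8\inf_{f\in\mathcal F}\int|f-\eta|^2\,d\mathbf P_X .$$
This combines Lemmas 16 and 17 in Section E of Walter (2021) with the covering number bounds of Lemma 9.2 and Theorem 9.4 in Györfi et al. (2002).
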